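# How Much Must a Scheduler Learn? MaxWeight Needs Only Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** MaxWeight stabilizes a multi-server system when it knows the service rates. Existing analyses of its learning variants require the estimation error to shrink with the traffic slackness $\delta$. We show that this is unnecessary. Every rate matrix has an explicit positive tolerance below which errors, even adversarial and time-varying ones, cost no throughput. The any-time queue length stays $O(1/\delta)$, with an exponential tail of rate $\Omega(\delta)$. Under complete resource pooling, the workload is within $O(\log(1/\delta))$ of the optimum with known rates. We also determine the exact stability region of MaxWeight for every generic matrix of wrong rates. As an application, we prove that MaxWeight with discounted UCB loses throughput of exact order $(1-\gamma)\log\frac1{1-\gamma}$ at discount factor $\gamma$, which answers a question of Yang, Srikant and Ying. Finally, a positive tolerance exists in every switched network with finitely many schedules.

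## 1 Introduction

In a multi-server system, server $j$ processes type-$i$ jobs at a rate $\mu_{ij}$ that depends on both the job type and the server. Under MaxWeight [1], a free server $j$ chooses a queue maximizing $Q_i(t)\mu_{ij}$. In applications, the rates have to be estimated from completed jobs.

Yang, Srikant and Ying [2] showed that plugging in empirical means can make the system unstable, and proposed MaxWeight with discounted UCB. With time-invariant rates, their best guarantee needs $\delta\gtrsim\big((1-\gamma)\log\frac1{1-\gamma}\big)^{1/2}$. They left open whether a fixed $\gamma<1$ works for all $\delta>0$.

Behind this lies a more basic question: *how accurately does MaxWeight need to know the rates?* A relative error $\eta$ adds a term of order $\eta\sum_iQ_i$ to the quadratic Lyapunov drift, while the slackness subtracts $\delta\sum_iQ_i$. This suggests that $\eta\lesssim\delta$ is needed, and hence about $\delta^{-2}$ samples. We prove that a fixed accuracy suffices at every load. Prior work falls into three categories.

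**Learning While Scheduling:** The analyses in [2, 3, 4, 5] charge estimation error to the slackness. Freund, Lykouris and Weng [5] obtain an $\tilde O(1/\delta)$ transient cost for MaxWeight with UCB. Their lower bound uses service rates that differ by $O(\delta)$. We fix the rates and let the load approach capacity.

**Approximate MaxWeight:** A constant-factor approximation of the maximum weight supports the same fraction of the capacity region [6, 7]. Bounded additive errors preserve throughput and heavy-traffic behavior [8]. Sharifnassab, Tsitsiklis and Golestani [9] bound the sensitivity of MaxWeight trajectories to cumulative perturbations of the arrivals. Like our Theorem 5, their result exploits the finiteness of the schedule set.

**Scheduling Without Rates:** Longest-queue-first is throughput optimal when the permitted queue–server pairs form a tree [10]. Other policies need no job-dependent rates when the rate matrix factorizes [11]. We impose neither structure.

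Our contributions are as follows.

- **Theoretical Results:** Theorem 1 bounds the queue length of *any* algorithm through the number of its decisions that miss the maximum weight by a fixed factor. Theorem 2 shows that smaller errors do not even change the heavy-traffic constant. Theorem 3 gives the exact stability region under wrong rates. Theorem 4 gives the exact order of the throughput loss of discounted UCB. Theorem 5 extends Theorem 1 to general networks.

- **Methodology:** We use Lyapunov functions whose gradients treat near-ties as exact ties. For general networks, this is the device that Dupuis and Ishii [12] introduced for the Skorokhod problem, and our version of it gives an exponentially small tolerance. For multi-server systems, we construct a different function, which gives the best tolerance up to a polynomial factor. We smooth these functions by the Moreau envelope, as in [13]. The heavy-traffic analysis follows the drift method [14].

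## 2 Model

We use the model of [2] with time-invariant rates. There are $I$ job types and $J$ servers, and time is slotted. The arrivals $A_i(t)\le U_{\rm A}$ are i.i.d. over time with mean $\lambda_i$. A type-$i$ job started at server $j$ takes $S_{ij}\in\{1,\dots,U\}$ slots, i.i.d. with mean $1/\mu_{ij}$. All these variables are independent, and service is nonpreemptive.

At the beginning of a slot, each available server makes a *decision*: it picks a queue. It starts a job of that type if one is left for it, and otherwise idles for one slot. Decisions may depend on the observed past and on independent randomness.

Let $Q_i(t)$ count the type-$i$ jobs in the system, with $Q(0)=0$. A server that picks a queue with $Q_i(t)\ge J$ does not idle. Write $|Q|=\sum_iQ_i$, and let $\|\cdot\|$ be the Euclidean norm. The system is *stable* if $\limsup_t\frac1t\sum_{\tau<t}E|Q(\tau)|<\infty$.

An *allocation* is a matrix $\alpha\ge0$ with $\sum_i\alpha_{ij}=1$ for all $j$. It offers queue $i$ the rate $s_i(\alpha)=\sum_j\alpha_{ij}\mu_{ij}$. For a set $G$ of pairs, let
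$$\mathcal C(G)=\{\lambda\ge0:\lambda\le s(\alpha)\text{ for some allocation }\alpha\text{ supported on }G\}.$$
The capacity region $\mathcal C$ is obtained when $G$ contains all pairs.

For a positive matrix $w$ and a nonzero vector $u\ge0$, define the bipartite graph
$$G_w(u)=\{(i,j):u_iw_{ij}=\max_ku_kw_{kj}\}.$$
Call $u>0$ *balanced* for $w$ if $G_w(u)$ connects all queues and servers. Let $\mathcal G(w)$ be the set of these connected graphs. Each determines $u$ up to scale. Hence the *gap*
$$\Delta(w)=\min\Big\{1-\frac{u_iw_{ij}}{\max_ku_kw_{kj}}:\ u\text{ balanced},\ (i,j)\notin G_w(u)\Big\}$$
is positive. The set on the right is empty exactly when $w$ has rank one, and then we put $\Delta(w)=1$.

The letters $c,C$ denote positive constants that may change from line to line. They depend on the system, but never on $t$, the slackness, the discount factor or the algorithm.

## 3 Algorithms

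**Approximate decisions.** The decision of server $j$ to pick queue $k$ at time $t$ is an *$\eta$-error* if
$$Q_k(t)\mu_{kj}<(1-\eta)\max_iQ_i(t)\mu_{ij}-J .$$

**MaxWeight with wrong rates.** For a fixed positive matrix $w$, *$w$-MaxWeight* picks a maximizer of $Q_i(t)w_{ij}$. Call $w$ *generic* if, on every cycle of the complete bipartite graph, its products over the two sets of alternate edges differ. Almost every $w$ is generic, and then $\mathcal G(w)$ consists of spanning trees.

**MaxWeight with discounted UCB.** This is Algorithm 1 of [2] with $c_1=2$, the value used in their theorems. At time $t$, a completed job that started in slot $m$ has weight $\gamma^{t-1-m}$. Let $\hat N_{ij}(t)$ be the total weight of the jobs of pair $(i,j)$, and $\hat\phi_{ij}(t)$ the weighted sum of their service times. With $h_t=\sum_{\tau<t}\gamma^\tau$, put
$$b_{ij}(t)=2U\sqrt{\frac{\log h_t}{\hat N_{ij}(t)}},\qquad \bar\mu_{ij}(t)=\frac1{\max\{\hat\phi_{ij}(t)/\hat N_{ij}(t)-b_{ij}(t),\,1\}}.$$
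If $\hat N_{ij}=0$, put $b_{ij}=\infty$ and $\bar\mu_{ij}=1$. Server $j$ picks a maximizer of $Q_i(t)\bar\mu_{ij}(t)$.

Ties are broken arbitrarily throughout.

## 4 Main Results

### 4.1 Finite Precision Suffices

Let
$$\eta_0=\frac{\Delta(\mu)}{4IU^2},$$
and let $B(t',t)$ be the number of $\eta_0$-errors in slots $t',\dots,t-1$.

**Theorem 1.** *There is a constant $C_0$, polynomial in $I,J,U_{\rm A},U$ and $1/\Delta(\mu)$, with the following property. For every algorithm, every $\lambda$ and $\delta>0$ with $\lambda+\delta\mathbf 1\in\mathcal C$, and every $t$,*
$$|Q(t)|\le\frac{C_0}{\delta}Z(t)+C_0\max_{0\le t'\le t}\Big[B(t',t)-\frac{\delta(t-t')}{C_0}\Big],\qquad\text{where }Ee^{Z(t)}\le17.\tag{1}$$
*In particular, an algorithm without $\eta_0$-errors is stable on the whole interior of $\mathcal C$, and $\Pr(|Q(t)|\ge x)\le17e^{-\delta x/C_0}$ for all $t$ and $x$.*

The orders in $\delta$ of the mean and of the tail exponent are those of a single queue with a known rate. Theorem 3(d) shows that $\eta_0$ is optimal up to the factor $4IU^2$.

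**Corollary 1.** *Suppose that at least $2U^2\eta_0^{-2}\log(2IJ/p)$ independent service samples per pair are available at time $0$. Run MaxWeight with empirical mean service times, either frozen or updated. There is an event $\mathcal E$ of probability at least $1-p$ such that, whenever $\lambda+\delta\mathbf1\in\mathcal C$,*
$$\Pr(\{|Q(t)|\ge x\}\cap\mathcal E)\le17e^{-\delta x/C_0}\quad\text{for all }t,x.$$

The sample size does not depend on $\delta$.

Next we consider complete resource pooling. Let $\nu$ be balanced for $\mu$, and suppose that $T=G_\mu(\nu)$ is a tree. Fix an allocation $\alpha^*$ whose support is $T$, and let $\lambda=(1-\epsilon)s(\alpha^*)$. Put
$$P=\nu\cdot s(\alpha^*),\qquad \Gamma={\rm Var}(\nu\cdot A(0))+\sum_{i,j}\alpha^*_{ij}\nu_i^2\mu_{ij}^3{\rm Var}(S_{ij}).$$
The average workload is $\overline W=\limsup_t\frac1t\sum_{\tau<t}E[\nu\cdot Q(\tau)]$.

**Theorem 2.** *For all sufficiently small $\epsilon$, every algorithm, even one that knows all distributions, has $\overline W\ge\frac{\Gamma}{2\epsilon P}-C$. Every algorithm without $\eta_0$-errors has*
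$$\overline W\le\frac{\Gamma}{2\epsilon P}+C\log\frac1\epsilon .$$
*Here $C$ may depend on $\nu$ and $\alpha^*$.*

With exact rates, workload optimality of MaxWeight is due to Stolyar [15], and logarithmic excess cost for a variant is due to Meyn [16].

### 4.2 MaxWeight with Wrong Rates

**Theorem 3.** *Let $w$ be generic, and let $\mathcal C_w=\bigcup_{T\in\mathcal G(w)}\mathcal C(T)$.*

*(a) If $\lambda+\delta\mathbf1\in\mathcal C_w$, then $w$-MaxWeight satisfies $\Pr(|Q(t)|\ge x)\le17e^{-\delta x/C}$ for all $t,x$, where $C$ may depend on $w$.*

*(b) If $\lambda>0$ and $\lambda\notin\mathcal C_w$, then $w$-MaxWeight is transient. That is, from any state in which all queues are long enough, all queues grow linearly with probability at least $1/2$. If $\Pr(A_i(0)>J\text{ for all }i)>0$, it is unstable from the empty state.*

*(c) $\mathcal C_w=\mathcal C$ if and only if every tree in $\mathcal G(w)$ is contained in a graph in $\mathcal G(\mu)$.*

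*(d) If $\Delta(\mu)<\eta<1$, there is a generic $w$ with $(1-\eta)\mu\le w\le\mu$ and $\mathcal C_w\ne\mathcal C$. This $w$-MaxWeight makes no $\eta$-errors, yet loses throughput.*

Thus the estimates select the trees, and the true rates determine what each tree can carry. Throughput depends on $w$ only through the finite list $\mathcal G(w)$. This list is the regular triangulation of a product of two simplices that appears in tropical convexity [17].

**Two Queues and Two Servers:** Let $\mu_{11}=\mu_{22}=a>b=\mu_{12}=\mu_{21}$. If $\det w>0$, then $\mathcal C_w=\mathcal C$. If $\det w<0$, then $\mathcal C_w$ is the nonconvex region below the broken line through $(a+b,0)$, $(b,b)$ and $(0,a+b)$. So the scheduler needs to learn one bit. The counterexample in [2] has $a=1/1.99$ and $b=0.1$, and it estimates $a$ by $0.01$. Any estimate above $0.1$ would have given full throughput.

### 4.3 MaxWeight with Discounted UCB

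**Theorem 4.** *Let $H=1/(1-\gamma)$ be sufficiently large.*

*(a) If $\lambda+\delta\mathbf1\in\mathcal C$ and $\delta\ge C\frac{\log H}H$, then $\sup_tE|Q(t)|\le C(1/\delta+\log H)$.*

*(b) Suppose that $\mu$ does not have rank one, all $\mu_{ij}<1$, and $U_{\rm A}\ge J$. For $\delta=c\frac{\log H}H$, there are arrivals with $\lambda+\delta\mathbf1\in\mathcal C$ and $\liminf_tE|Q(t)|/t>0$.*

*(c) If $\mu$ has rank one, the algorithm is stable for every $\gamma$ and every $\delta>0$.*

The question in [2] therefore has a negative answer, but the true loss is the square of the earlier bound. The memory needed at slackness $\delta$ is $H=\Theta(\delta^{-1}\log\delta^{-1})$.

### 4.4 General Networks

Consider a process in $\mathbb R_+^n$ with $Q(0)=0$ and
$$Q(t+1)=Q(t)+\lambda(t)-m(t)+\xi(t).$$
The scheduler picks $m(t)$ from a finite set $\mathcal M$ of mean net departure vectors, with $|\mathcal M|\ge2$. Negative entries model routing. The $\xi(t)$ are martingale differences. A constant $K\ge1$ bounds $\|\xi(t)\|$, $\|Q(t+1)-Q(t)\|$, and $\|\lambda(t)-m\|$ for all $m\in\mathcal M$.

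Here an *$\eta$-error* is a slot with
$$Q(t)\cdot m(t)<\max_{m\in\mathcal M}Q(t)\cdot m-\eta\|Q(t)\|-K.$$
The additive term allows for service withheld from nearly empty queues.

**Theorem 5.** *There are $\eta_0=\eta_0(\mathcal M)>0$ and $C_0=C_0(\mathcal M,K)$ with the following property. If each $\lambda(t)+\delta\mathbf1$ is dominated by a point of ${\rm conv}\,\mathcal M$, then every algorithm satisfies (1).*

Hence, in every switched network, MaxWeight and BackPressure remain throughput optimal when the maximum weight is computed only to within a fixed factor close enough to one.

## 5 Proof Roadmaps

### 5.1 Approximate MaxWeight: Theorems 1–3

Choose a balanced vector $u$ whose graph $G$ can carry the load, and compare queues by the ratios $Q_i/u_i$. Suppose the largest ratios form a narrow cluster that is separated from the rest. Then every server adjacent to the cluster serves it along $G$, in spite of small errors, and the workload of the cluster falls.

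Our Lyapunov function is a maximum, over sets of queues, of an average ratio with a small bonus for larger sets. The bonus forces every maximizing set to be such a cluster. The same argument for the smallest ratios proves transience. For Theorem 2, we show that the set of all queues is nearly always close to maximizing.

### 5.2 Discounted UCB: Theorem 4

An $\eta_0$-error requires either a large bonus or a failed confidence interval. This happens $O(\log H)$ times per $H$ slots, so (1) applies. Conversely, an inefficient pair looks attractive unless it has $\Omega(\log H)$ recent samples, and those samples waste capacity.

### 5.3 General Networks: Theorem 5

We construct a norm whose gradient at $Q$ is a multiple of the projection of $Q$ onto a nearby subspace of ties. A schedule that is nearly optimal for $Q$ is exactly optimal for this gradient.

## 6 Conclusions

The accuracy that MaxWeight needs is determined by the service rates and does not depend on the load. Our results assume time-invariant service rates, and the constants deteriorate as $\Delta(\mu)\to0$. The tolerance we prove for general networks is exponentially small in $n$. We do not know whether a polynomial tolerance holds for the input-queued switch.

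## Appendices: Table of Contents

- Appendix A proves Theorem 1 and Corollary 1.
- Appendices B–E prove Theorems 2–5.
- Appendix F proves the lemmas.

## A Proof of Theorem 1 and Corollary 1

### A.1 Correcting for Jobs in Service

Count a waiting job as $1$. Count a job of pair $(i,j)$ that has received $m$ slots of service as $\mu_{ij}E[S_{ij}-m\mid S_{ij}>m]$. This number lies in $(0,U]$ and equals $1$ when $m=0$. Let $X_i(t)\ge0$ be the total count of type $i$. Then $\|X(t)-Q(t)\|_1\le JU$.

One slot of service lowers the expected count of a job by exactly $\mu_{ij}$. Let $\sigma_i(t)$ be the sum of $\mu_{ij}$ over the servers working on type $i$ in slot $t$. Then
$$X(t+1)=X(t)+d(t)+\xi(t),\qquad d(t)=\lambda-\sigma(t),\qquad \xi(t)=A(t)-\lambda+\sum_j\zeta_j(t).\tag{2}$$
Here $\zeta_j(t)$ is the centered change in the count of the job at server $j$. Given the observed past, the decisions and $A(t)$, the $\zeta_j(t)$ are independent with mean zero. So $\xi(t)$ is a martingale difference.

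The constant $K=2(IU_{\rm A}+JU)$ bounds the norms of $d(t)$, $\xi(t)$ and $d(t)+\xi(t)$. The decision in force at a server in slot $t$ was made at some time $f\in(t-U,t]$, and
$$\|Q(f)-X(t)\|_1\le UK.\tag{3}$$

### A.2 A Drift Bound

**Lemma 1.** *Let $X(t+1)=X(t)+d(t)+\xi(t)$ be adapted, where the $\xi(t)$ are martingale differences and $d(t)$, $\xi(t)$, $d(t)+\xi(t)$ have norm at most $K$. Let $V$ be convex and $1$-Lipschitz, $0<\kappa\le K$, and $R=K^2/\kappa$. Call slot $t$ descending if $g\cdot d(t)\le-\kappa$ for all $g\in\partial V(y)$ with $\|y-X(t)\|\le R$.*

*(a) There is a martingale $M$ with $M(0)=0$ and increments bounded by $K$ such that, for $t'\le t$,*
$$V(X(t))\le V(X(t'))+\tfrac R2+M(t)-M(t')-\tfrac\kappa2(t-t')+2K\,\#\{\text{non-descending slots in }[t',t)\}.$$

*(b) Suppose that $z\ge V(X(0))$, and that every slot with $V(X(t))>z$ is descending or is labeled bad. Then*
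$$V(X(t))\le z+K+\tfrac R2+Y(t)+\max_{t'\le t}\big[2K\,\#\{\text{bad slots in }[t',t)\}-\tfrac\kappa4(t-t')\big],$$
*where $Y(t)\ge0$ and $Ee^{Y(t)/(4R)}\le6$.*

### A.3 The Lyapunov Function

**Lemma 2.** *Let $w$ be a positive matrix.*

*(a) For every $u>0$, the graph $G_w(u)$ is contained in a member of $\mathcal G(w)$.*

*(b) For every vector $z>0$, there are $G\in\mathcal G(w)$, an allocation $\alpha$ on $G$, and $\theta>0$ with $s(\alpha)=\theta z$. If moreover $z\in\mathcal C$ and $G$ is contained in a member of $\mathcal G(\mu)$, then $\theta\ge1$.*

We state the construction for a general $w$, because Theorem 3 also uses it. Let $u$ be balanced for $w$, $G=G_w(u)$, and $\pi_j=\max_iu_iw_{ij}$. Suppose that positive vectors $\nu,p$ satisfy
$$\nu_i\mu_{ij}=p_j\quad\text{for all }(i,j)\in G.\tag{4}$$
Scale $u$ so that $\min_iu_i=2$. Scale $\nu$ so that the numbers $a_i=\nu_iu_i$ sum to one. Put
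$$a_*=\min_ia_i,\qquad\beta=\Delta(w)/2\le\tfrac12,\qquad\rho=\beta a_*/10,\qquad\psi(x)=x-\beta x^2/2.$$
For nonempty sets $\mathcal S$ of queues, let $a(\mathcal S)=\sum_{i\in\mathcal S}a_i$ and define
$$\ell_{\mathcal S}(x)=\frac{\sum_{i\in\mathcal S}\nu_ix_i}{\psi(a(\mathcal S))},\qquad V(x)=\max_{\mathcal S}\ell_{\mathcal S}(x).\tag{5}$$

Since $\frac34x\le\psi(x)\le x$ on $[0,1]$, we have $1/\max_iu_i\le\ell_{\mathcal S}(\mathbf1)\le2/3$. Thus $V$ is convex and $1$-Lipschitz. Also $V(x)\ge\max_ix_i/u_i$ for $x\ge0$.

Let $N(\mathcal S)$ be the set of servers adjacent to $\mathcal S$ in $G$, and let
$$C_1=1+\frac{1+UK+J+J/\min_j\pi_j}{\rho}.$$

**Lemma 3.** *Let $R\ge1$, $V(X(t))>C_1R$ and $\|y-X(t)\|\le R$. Suppose that every decision in force in slot $t$, say of server $j$ for queue $k$ at time $f$, satisfies*
$$Q_k(f)w_{kj}\ge(1-5\rho)\max_iQ_i(f)w_{ij}-J.\tag{6}$$

*(a) If $(i,j)\in G$ and $y_i/u_i\ge(1-\beta-\rho)V(y)$, then in slot $t$ server $j$ works on a job of some type $k$ with $(k,j)\in G$.*

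*(b) If $\ell_{\mathcal S}(y)=V(y)$, then $\sum_{i\in\mathcal S}\nu_i\sigma_i(t)\ge\sum_{j\in N(\mathcal S)}p_j$.*

### A.4 Deriving Negative Drift

Suppose that $\lambda+\delta\mathbf1\le s(\alpha)$ for an allocation $\alpha$ on $G$. By (4),
$$\sum_{j\in N(\mathcal S)}p_j\ge\sum_{i\in\mathcal S}\nu_is_i(\alpha)\ge\sum_{i\in\mathcal S}\nu_i(\lambda_i+\delta).$$
Under the hypotheses of Lemma 3, every maximizing set therefore satisfies $\ell_{\mathcal S}(d(t))\le-\kappa$, where $\kappa=\delta/\max_iu_i$. The subdifferential $\partial V(y)$ is the convex hull of the gradients of these $\ell_{\mathcal S}$.

Hence Lemma 1(b) applies with $z=C_1R$. The bad slots are those in which a decision violating (6) is in force.

For Theorem 1, take $w=\mu$. Lemma 2(b), applied to $\lambda+\delta\mathbf1$, provides $G$ and $\alpha$. Equation (4) holds with $\nu$ proportional to $u$.

Each queue $i$ has an edge $(i,j)\in G$, so $u_i\ge u_i\mu_{ij}\ge u_k\mu_{kj}\ge u_k/U$ for every $k$. Consequently $\max_iu_i\le2U$, $a_*\ge1/(IU^2)$, and $5\rho\ge\eta_0$.

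A violation of (6) is thus an $\eta_0$-error, and $[t',t)$ contains at most $U+UB(t',t)$ bad slots. Finally, $|Q(t)|\le JU+2IU\,V(X(t))$, $R\le2UK^2/\delta$ and $\delta\le J$. Lemma 1(b) gives (1) with $Z=1+Y/(4R)$, because $6e<17$. All the constants are polynomial, as claimed. ∎

### A.5 Proof of Corollary 1

Let $x=\eta_0/2$. For each pair, consider the sequence consisting of its initial samples followed by its successive service times. The maximal form of Hoeffding's inequality bounds by $2e^{-2nx^2/U^2}$ the probability that some running mean of at least $n$ terms differs from $1/\mu_{ij}$ by more than $x$.

Let $\mathcal E$ be the event that no pair has such a deviation, so that $\Pr(\mathcal E)\ge1-p$. Since $1/\mu_{ij}\ge1$, on $\mathcal E$ every decision attains at least $\frac{1-x}{1+x}\ge1-\eta_0$ times the maximum weight. So $B\equiv0$ on $\mathcal E$, and (1) gives the claim. ∎

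## B Proof of Theorem 2

Use the notation of A.3 with $w=\mu$ and $G=T$. Rescaling $\nu$ affects only the constants. We have $P=\sum_jp_j$. Put
$$W(t)=\nu\cdot X(t),\qquad\Lambda(t)=P-\nu\cdot\sigma(t)\in[0,P],$$
$$D(t)=W(t+1)-W(t)=-\epsilon P+\Lambda(t)+\nu\cdot\xi(t).$$
The difference $W-\nu\cdot Q$ is bounded. Write $\langle F\rangle=\frac1t\sum_{\tau<t}EF(\tau)$.

We may assume $\overline W<\infty$. Let $t\to\infty$ along a sequence on which $EW(t)$ is bounded. For an algorithm without errors, Theorem 1 allows the full sequence.

### B.1 Computing the Variance

By (2), $\langle\sigma\rangle\to\lambda$ and $\langle\Lambda\rangle\to\epsilon P$. Let $\bar\alpha_{ij}$ be the expected fraction of time that server $j$ works on type $i$.

A server that idles or works outside $T$ contributes at least $c$ to $\Lambda$. The fraction of such slots is therefore $O(\epsilon)+o(1)$. The linear map sending $\alpha$ to $s(\alpha)$ and its column sums is injective on matrices supported on a tree, as one sees by removing leaves. Hence $\bar\alpha=\alpha^*+O(\epsilon)+o(1)$.

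By Wald's identity, jobs of pair $(i,j)$ start at average rate $\mu_{ij}\bar\alpha_{ij}+o(1)$. The martingale differences of one such job add up to $\mu_{ij}S_{ij}-1$, so their squares have expected sum $\mu_{ij}^2{\rm Var}(S_{ij})$. The terms of $\xi(t)$ are orthogonal, and $|D^2-(\nu\cdot\xi)^2|\le C(\epsilon+\Lambda)$. Therefore
$$\langle D^2\rangle=\Gamma+O(\epsilon)+o(1).\tag{7}$$

### B.2 The Lower Bound

Let $F(x)=x^2$ on $[0,m]$, and $F(x)=2mx-m^2$ for $x>m$. Since $|D|\le C$,
$$F(W+D)\ge F(W)+F'(W)D+D^2\mathbf 1\{W\le m-C\}.$$
Also $E[F'(W)D]\ge-2\epsilon P\,EW$, because $0\le F'(x)\le2x$ and $\Lambda\ge0$. Summing over time and using Markov's inequality gives
$$2\epsilon P\langle W\rangle\ge\langle D^2\rangle-\frac{C\langle W\rangle}{m-C}-o(1).$$
Let $t\to\infty$, then $m\to\infty$, and use (7).

### B.3 The Upper Bound

Let $\ell$ denote $\ell_{\mathcal S}$ for the set of all queues, and let $V_1=V-\ell\ge0$. This function is convex. It is $1$-Lipschitz, because two nonnegative vectors of norm at most $2/3$ are less than $1$ apart. Also $V_1\le V$ on the nonnegative orthant.

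For a proper subset $\mathcal S$, the connectivity of $T$ gives
$$\sum_{j\in N(\mathcal S)}p_j-\sum_{i\in\mathcal S}\nu_is_i(\alpha^*)=\sum_{j\in N(\mathcal S)}p_j\sum_{i\notin\mathcal S}\alpha^*_{ij}\ge c.$$
If $V_1(X(t))>C_1R$ and $\|y-X(t)\|\le R$, then $V_1(y)>0$, so every maximizing set at $y$ is proper. Lemma 3(b) gives $\ell_{\mathcal S}(d(t))\le-c$ for these sets, while $\ell(d(t))\ge-C\epsilon$ always.

For small $\epsilon$, Lemma 1(b) thus applies to $V_1$, with $\kappa$ independent of $\epsilon$ and no bad slots. It yields
$$\sup_tEe^{cV_1(X(t))}\le C.\tag{8}$$

Write $v=V(X(t))$ and $v_1=V_1(X(t))$. Comparing the set of all queues with the set that omits $i$,
$$\frac{a_iX_i(t)}{u_i}\ge(v-v_1)\psi(1)-v\,\psi(1-a_i)\ge a_i(1-\beta)v-v_1 .$$
If $v>\max\{C_1,v_1/(\rho a_*)\}$, then Lemma 3(a), with $R=1$ and $y=X(t)$, applies to every server. In that case $\Lambda(t)=0$.

Since $W(t)\le v$, it follows that $W\Lambda\le C(1+v_1)\Lambda$. Split according to whether $v_1$ exceeds a large multiple of $\log(1/\epsilon)$. By (8),
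$$\langle W\Lambda\rangle\le C\log(1/\epsilon)\langle\Lambda\rangle+\epsilon .$$
Summing the increments of $W^2$ gives $2\epsilon P\langle W\rangle\le\langle D^2\rangle+2\langle W\Lambda\rangle$. Together with (7) and $\langle\Lambda\rangle\to\epsilon P$, this completes the proof. ∎

## C Proof of Theorem 3

**Part (a).** Let $\lambda+\delta\mathbf1\in\mathcal C(T)$ with $T=G_w(u)\in\mathcal G(w)$. Because $T$ is a tree, (4) has a positive solution. Every decision of $w$-MaxWeight satisfies (6). So the argument of A.4 applies with no bad slots.

**Part (b).** By Lemma 2(b), $s(\alpha)=\theta\lambda$ for an allocation on some $T=G_w(u)\in\mathcal G(w)$. Since $\lambda\notin\mathcal C_w$, we have $\theta<1$. We will use only that $\lambda>s(\alpha)$ in every coordinate.

Define $\ell_{\mathcal S}$ as in (5), but with $\psi(x)=x+\beta x^2/2$, and let $\underline V=\min_{\mathcal S}\ell_{\mathcal S}$. Put $\kappa=\min_{\mathcal S}\ell_{\mathcal S}(\lambda-s(\alpha))>0$ and $R=K^2/\kappa$.

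Suppose that $\underline V(X(t))>C_1R$ and $\|y-X(t)\|\le R$. Let $\mathcal S$ attain $v=\underline V(y)$, and put $r_i=y_i/u_i$. Comparing $\mathcal S$ with singletons, and with the sets obtained by adding or deleting one queue, gives
$$r_l\ge v\ \text{ for all }l,\qquad r_i\le(1+\beta)v\ \text{ for }i\in\mathcal S,\qquad r_k-r_i\ge10\rho v\ \text{ for }i\in\mathcal S,\ k\notin\mathcal S.$$

Suppose that server $j$ works on a type $i\in\mathcal S$, and let $(k,j)\in T$. Put $\omega=u_iw_{ij}/\pi_j\le1$. The decision rule and (3) give $\omega r_i\ge r_k-\rho v$. This has two consequences:

- $\omega\ge\frac{1-\rho}{1+\beta}>1-2\beta$, so $(i,j)\in T$.
- $r_k\le r_i+\rho v$, so $k\in\mathcal S$.

Thus $\mathcal S$ is served only along $T$, and only by servers all of whose $T$-neighbors lie in $\mathcal S$. These servers work entirely on $\mathcal S$ under $\alpha$. So $\ell_{\mathcal S}(\sigma(t))\le\ell_{\mathcal S}(s(\alpha))$, and slot $t$ is descending for the convex function $-\underline V$.

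Restart time at the given state. By Lemma 1(a), as long as $\underline V(X)$ has stayed above $C_1R$,
$$\underline V(X(t))\ge\underline V(X(0))-R/2-M(t)+\kappa t/2 .$$
By Hoeffding's lemma, $\exp\{(M(t)-\kappa t/4)/(2R)\}$ is a supermartingale. Hence $M(t)\le4R+\kappa t/4$ for all $t$, with probability at least $1-e^{-2}$.

If all queues are long enough, then $\underline V(X(0))>(C_1+5)R$. On the event above, induction gives $\underline V(X(t))>C_1R+\kappa t/4$ for all $t$. Since $X_i/u_i\ge\underline V(X)$, all queues grow linearly.

Finally, a slot with $A_i(t)>J$ for all $i$ increases every queue. If such slots have positive probability, long queues are reached from the empty state with positive probability.

**Part (c).** Suppose the condition holds. By Lemma 2(b), the closed set $\mathcal C_w$ contains every positive point of $\mathcal C$. Hence it equals $\mathcal C$.

Conversely, suppose that $T\in\mathcal G(w)$ lies in no member of $\mathcal G(\mu)$. Let $\alpha$ have support $T$, so that $s(\alpha)>0$.

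If $s(\alpha)$ were on the boundary of $\mathcal C$, it would maximize $\nu\cdot s$ over $\mathcal C$ for some nonzero $\nu\ge0$. Then $T\subseteq G_\mu(\nu)$, and $\nu>0$ because $T$ covers every queue. This contradicts Lemma 2(a).

So there are $\lambda>s(\alpha)$ and $\delta>0$ with $\lambda+\delta\mathbf1\in\mathcal C$. Take arrivals of mean $\lambda$ with values in $\{0,J+1\}$, which is allowed because $\mathcal C_w$ does not depend on $U_{\rm A}$. The proof of (b) shows instability. By (a), $\lambda+\delta\mathbf1\notin\mathcal C_w$.

**Part (d).** Let $u$ and $(i,j)$ attain $\Delta=\Delta(\mu)$. The edge $(i,j)$ closes a cycle in $G_\mu(u)$. Split this cycle into two matchings, $M_1\ni(i,j)$ and $M_2$. Then
$$\prod_{M_1}\mu_{kl}=(1-\Delta)\prod_{M_2}\mu_{kl}.$$
So $M_1$ lies in no $G_\mu(\nu)$ with $\nu>0$, since that would force $\prod_{M_1}\mu_{kl}\ge\prod_{M_2}\mu_{kl}$.

Choose $\eta'\in(\Delta,\eta)$. Put $w=\mu$ on $M_1$ and $w=(1-\eta')\mu$ elsewhere. At $u$, each server of $M_1$ strictly prefers its partner in $M_1$. A small downward perturbation makes $w$ generic and preserves this preference and the bounds on $w$. By Lemma 2(a), $M_1$ lies in a tree of $\mathcal G(w)$. Part (c) gives $\mathcal C_w\ne\mathcal C$. ∎

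## D Proof of Theorem 4

Call slot $t$ a *failure* if $|\hat\phi_{ij}(t)/\hat N_{ij}(t)-1/\mu_{ij}|>b_{ij}(t)$ for some pair with $\hat N_{ij}(t)>0$. Let $\Phi(t',t)$ count the failures in $[t',t)$. Outside failures,
$$(1-2b_{ij}(t))\,\bar\mu_{ij}(t)\le\mu_{ij}\le\bar\mu_{ij}(t).\tag{9}$$

**Lemma 4.** *Let $H$ be sufficiently large.*

*(a) Fix $\eta>0$. At most $C(1+\frac{t-t'}H)\log H$ jobs start in $[t',t)$ at a time when their pair has $2b_{ij}>\eta$. Here $C$ depends on $\eta$.*

*(b) $E\max_{t'\le t}[\Phi(t',t)-(t-t')/H]\le C$ for all $t$.*

**Part (a).** Suppose that server $j$ picks $k$ outside a failure. By (9), $Q_k\bar\mu_{kj}\ge\max_iQ_i\mu_{ij}$.

If the server idles, then $Q_k<J$, so the maximum weight is below $J$ and there is no error. If $2b_{kj}\le\eta_0$, then (9) again excludes an error. Lemma 4(a) now gives
$$B(t',t)\le C\Big(1+\frac{t-t'}H\Big)\log H+J\,\Phi(t',t).$$
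Insert this in (1). If $\delta$ is at least a large multiple of $(\log H)/H$, Lemma 4(b) bounds the expectation of the maximum by $C\log H$.

**Part (b).** Relabel so that $\mu_{11}\mu_{22}>\mu_{12}\mu_{21}$. Let $\nu_1=1$, let $\nu_2\in(\mu_{12}/\mu_{22},\,\mu_{11}/\mu_{21})$, and let all other $\nu_i=0$. For $j=1,2$, queue $j$ is the unique maximizer of $\nu_i\mu_{ij}$.

Let $\alpha$ maximize $\nu\cdot s(\alpha)$, and put $\lambda=(1-\epsilon)s(\alpha)$. Mixing $\alpha$ with the uniform allocation shows that $\lambda+\frac{\epsilon J}{IU}\mathbf1\in\mathcal C$. Let $A_i(t)$ be $J$ times a Bernoulli variable of mean $\lambda_i/J$. This mean is at most $\mu_{\max}=\max_{i,j}\mu_{ij}<1$.

Call a decision of server $j\in\{1,2\}$ *wasteful* if it does not start a job of type $j$. Let $\Omega(t)$ count the wasteful decisions before $t$. By (2),
$$E[\nu\cdot X(t)]\ge c\,E\Omega(t)-C\epsilon t.\tag{10}$$

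Put $\mu'=(1+\mu_{\max})/2$. Choose an integer $K_1$ such that $x-JU>\mu'(x+UU_{\rm A})$ for all $x\ge K_1$. Divide time into frames of $F=UIK_1$ slots. We count the complete frames before $t$.

*Frames that begin with all queues below $K_1$.* Given the past, such a frame has no arrivals with probability at least $(1-\mu_{\max})^{IF}$. Server 1 makes at least $IK_1$ decisions in the frame, so in that case one of them idles. The expected number of these frames is therefore at most $C\,E\Omega(t)$.

*All other frames.* Let $i$ be a longest queue at the start of the frame. Choose $j\in\{1,2\}$ with $j\ne i$, and let $\tau$ be the time of its first decision in the frame. Then $Q_i(\tau)>\mu'Q_j(\tau)$. If this decision is not wasteful, then $\bar\mu_{jj}(\tau)>\mu'\bar\mu_{ij}(\tau)$. So one of the following holds.

1. The decision is wasteful, or $\tau$ is a failure, or $\tau<H$. By Lemma 4(b), this accounts for at most $E\Omega(t)+C+t/H+H$ frames in expectation.
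2. Case 1 does not hold and $\bar\mu_{jj}(\tau)>\mu'$. By (9), $2b_{jj}(\tau)>1-\mu_{\max}/\mu'$. Lemma 4(a) allows at most $C(1+t/H)\log H$ such frames.
3. Case 1 does not hold and $\bar\mu_{ij}(\tau)<1$. Then $b_{ij}(\tau)<U$. Since $h_\tau\ge H/2$, this gives $\hat N_{ij}(\tau)>4\log h_\tau\ge2\log H$. Only wasteful decisions contribute to $\hat N_{ij}$, and each contributes at most $H$ when summed over all times. So there are at most $H\Omega(t)/(2\log H)$ such frames.

Adding these bounds,
$$\lfloor t/F\rfloor\le\Big(C+\frac{H}{2\log H}\Big)E\Omega(t)+H+C\Big(1+\frac tH\Big)\log H .$$
For large $H$, this gives $\liminf_tE\Omega(t)/t\ge c(\log H)/H$. Take $\epsilon$ to be a small multiple of $(\log H)/H$ in (10).

**Part (c).** Choose $\nu>0$ with $\|\nu\|=1$ and $\nu_i\mu_{ij}$ independent of $i$. Since $1/U\le\bar\mu_{ij}\le1$, no server idles when $\max_iQ_i(t)\ge JU$. In that case $\nu\cdot d(t)\le-\delta$. Apply Lemma 1(b) to $V(x)=\nu\cdot x$. ∎

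## E Proof of Theorem 5

The next lemma is a version of the construction in [12].

**Lemma 5.** *For every finite nonempty set $\mathcal D$ of unit vectors in $\mathbb R^n$, there are $\epsilon_0>0$ and a norm $V$ with $\|y\|/2\le V(y)\le\|y\|$ such that, for all $y\ne0$, $g\in\partial V(y)$ and $e\in\mathcal D$,*
$$e\cdot y\ge-\epsilon_0\|y\|\quad\Longrightarrow\quad e\cdot g\ge0 .$$

Let $\mathcal D$ consist of the coordinate vectors and the normalized differences of distinct elements of $\mathcal M$. Let $b$ be the least distance between two such elements. Put $\eta_0=b\epsilon_0/2$, $\kappa=\delta/2$ and $R=K^2/\kappa$.

Suppose that slot $t$ is not an error, and let $\|y-Q(t)\|\le R$. Then $y_i\ge-R$ for all $i$. For $m\ne m(t)$,
$$\frac{y\cdot(m(t)-m)}{\|m(t)-m\|}\ge-\frac{\epsilon_0}2\|Q(t)\|-\frac Kb-R .$$
Both lower bounds are at least $-\epsilon_0\|y\|$ once $V(Q(t))>CR$.

By Lemma 5, every $g\in\partial V(y)$ is then nonnegative, and $m(t)$ maximizes $g\cdot m$ over $\mathcal M$. Also $g\cdot\mathbf1\ge\|g\|\ge V(y)/\|y\|\ge1/2$. Therefore
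$$g\cdot(\lambda(t)-m(t))\le-\delta\,g\cdot\mathbf1\le-\kappa.$$
Apply Lemma 1(b) with $X=Q$ and $z=CR$, labeling the errors as bad. This gives (1). ∎

## F Proofs of Auxiliary Lemmas

### F.1 Proof of Lemma 1

Let $V_R(x)=\min_y\{V(y)+\|x-y\|^2/(2R)\}$. Then $V-R/2\le V_R\le V$. At the minimizer $y$, the vector $g=(x-y)/R$ lies in $\partial V(y)$. So $\|g\|\le1$ and $\|x-y\|\le R$. Using the same $y$ at $x+h$ gives
$$V_R(x+h)\le V_R(x)+g\cdot h+\|h\|^2/(2R).$$
Apply this at $x=X(t)$ with $h=d(t)+\xi(t)$, and let $M$ have increments $g\cdot\xi(t)$. The last term is at most $\kappa/2$. In every slot, $g\cdot d(t)\le K\le2K-\kappa$. Summing proves (a).

For (b), put $Y(t)=\max_{t'\le t}[M(t)-M(t')-\kappa(t-t')/4]$. The bound is immediate if $V(X(t))\le z$. Otherwise apply (a), where $t'-1$ is the last time before $t$ at which $V(X)\le z$.

It remains to bound $Y$. We have $Y(t+1)=(Y(t)+M(t+1)-M(t)-\kappa/4)^+$. Let $\theta=1/(4R)$ and $a=\theta\kappa/4=\theta^2K^2\le1/16$. Hoeffding's lemma, together with $\cosh(x-a)\le e^{-a}\cosh x+\sinh a$ for $x\ge0$, gives
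$$E\cosh\theta Y(t+1)\le e^{a/2}E\cosh(\theta Y(t)-a)\le e^{-a/2}E\cosh\theta Y(t)+e^{a/2}\sinh a .$$
For $a\le1/16$ we have $e^{a/2}\sinh a\le3(1-e^{-a/2})$. Induction gives $E\cosh\theta Y(t)\le3$, and so $Ee^{\theta Y(t)}\le6$. ∎

### F.2 Proof of Lemma 2

(a) Every component of $G_w(u)$ contains a queue. If there are several components, choose one that omits some server. Multiply its coordinates of $u$ by a common factor, increasing from $1$, until an edge to an outside server appears. No edge is lost, and the number of components falls. Repeat.

(b) Consider a game in which one player chooses a probability vector $u$ to minimize $\sum_iu_is_i(\alpha)/z_i$. The other chooses an allocation $\alpha$ to maximize $\sum_{i,j}u_iw_{ij}\alpha_{ij}$. The payoffs are bilinear, so a Nash equilibrium exists.

At equilibrium, $\alpha$ is supported on $G_w(u)$, and $u$ is supported on the queues attaining $\theta=\min_is_i(\alpha)/z_i$. A queue with $u_i=0$ receives no service. If there were such a queue, then $\theta=0$ and no queue would receive service, which is impossible. So $u>0$ and $s(\alpha)=\theta z$ with $\theta>0$. Part (a) provides $G$.

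If $G\subseteq G_\mu(\nu)$ with $\nu>0$, then $s(\alpha)$ maximizes $\nu\cdot s$ over $\mathcal C$. For $z\in\mathcal C$ this gives $\nu\cdot z\le\theta\,\nu\cdot z$. ∎

### F.3 Proof of Lemma 3

Put $v=V(y)$ and $r_i=y_i/u_i$. The choice of $C_1$ gives $\rho v\ge R+UK+J+J/\pi_j$ for every $j$.

Every set $\mathcal S'$, including the empty set, satisfies $\sum_{i\in\mathcal S'}a_ir_i\le v\,\psi(a(\mathcal S'))$. Equality holds for a maximizing set $\mathcal S$. Singletons give $r_l\le v$ for all $l$. Deleting $i\in\mathcal S$, or adding $k\notin\mathcal S$, gives
$$r_i\ge v\big(1-\beta a(\mathcal S)+\beta a_i/2\big),\qquad r_k\le v\big(1-\beta a(\mathcal S)-\beta a_k/2\big).$$
Hence
$$r_i\ge(1-\beta)v\ \text{ for }i\in\mathcal S,\qquad r_i-r_k\ge10\rho v\ \text{ for }i\in\mathcal S,\ k\notin\mathcal S.\tag{11}$$

Let $(i,j)\in G$, and suppose that the decision in force at server $j$ picked $k$ at time $f$. Put $\omega=u_kw_{kj}/\pi_j\le1$. By (3), $|Q_l(f)/u_l-r_l|\le(R+UK)/2$ for all $l$. Dividing (6) by $\pi_j=u_iw_{ij}$ gives
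$$\omega r_k\ge(1-5\rho)r_i-(R+UK)-J/\pi_j\ge r_i-6\rho v.\tag{12}$$

In case (a), the right side exceeds $(1-2\beta)v\ge0$, because $7\rho<\beta$. Since $r_k\le v$, we get $\omega>1-2\beta=1-\Delta(w)$. By the definition of the gap, $(k,j)\in G$ and $\omega=1$.

Then (12) gives $r_k\ge(1-\beta-7\rho)v\ge3\rho v$. So $Q_k(f)\ge2r_k-R-UK\ge J$, and the server started a job. This proves (a).

If $i\in\mathcal S$, then (11) shows that (a) applies. Moreover, (11) and (12) force $k\in\mathcal S$. By (4), each server $j\in N(\mathcal S)$ therefore contributes $p_j$ to $\sum_{i\in\mathcal S}\nu_i\sigma_i(t)$. This proves (b). ∎

### F.4 Proof of Lemma 4

(a) The condition $2b_{ij}>\eta$ implies $\hat N_{ij}<n_0:=16U^2\eta^{-2}\log H$. Consider $\lceil H\rceil$ consecutive slots. When a job of pair $(i,j)$ starts in this interval, every earlier job of that pair started in the interval has finished. Each has weight at least $\gamma^H\ge1/4$. So the interval contains at most $4n_0+1$ of the counted starts for each pair.

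(b) Let $m_0=\lceil H\log H\rceil$ and $t_0=(\tau-m_0)^+$. Condition on everything before slot $t_0$, including the service times of the jobs already started. We claim that slot $\tau\ge1$ is then a failure with probability at most $Ch_\tau^{-5}$. We may assume $L:=\log h_\tau\ge4$.

Fix a pair and drop its indices. A failure requires $b<U$, so $\hat N>4L\ge16$. It also requires $|\hat\phi-\hat N/\mu|>2U\sqrt{\hat NL}$.

Jobs started before $t_0$ have total weight at most $\gamma^{m_0}H\le1$. They contribute at most $U\le\frac18U\sqrt{\hat NL}$ to this deviation. With $n=\lceil\hat N\rceil\le\frac{17}{16}\hat N$, the later jobs must therefore contribute more than $U\sqrt{3nL}$ in absolute value.

For $m<\tau$, consider the jobs of the pair started in $[t_0,m]$, weighted as at time $\tau$. Let $N_m$ be their total weight, and $Z_m$ the weighted sum of their centered service times. The weights are at most one, so $\exp(\theta Z_m-\theta^2U^2N_m/8)$ is a supermartingale for each real $\theta$. The maximal inequality gives
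$$\Pr\big(\exists m:\ |Z_m|>U\sqrt{3nL},\ N_m\le n\big)\le2e^{-6L}.$$
The completed jobs form an initial segment of the started jobs, so this event covers their contribution. Summing over $n\le\lceil h_\tau\rceil$ and over pairs proves the claim.

Since $h_\tau\ge\min(\tau,H)/2$, we get $E\Phi(0,m_0)\le C$.

Split the slots in $[m_0,t)$ into residue classes modulo $m_0$. Within a class, the failure indicators are stochastically dominated by i.i.d. Bernoulli variables $\chi_1,\chi_2,\dots$ of mean $q=CH^{-5}$, listed from the most recent.

If $[t',t)$ contains $k$ slots of the class, then $t-t'\ge(k-1)m_0$. Charge each class the amount $(t-t')/(Hm_0)$. Its contribution to the maximum is then at most
$$\chi_1+\sup_{k\ge1}\sum_{l=2}^k(\chi_l-1/H).$$
Kingman's bound [18] says that a random walk with step mean $-a<0$ and step variance $v$ has expected supremum at most $v/(2a)$. For $q\le1/(2H)$, the displayed quantity thus has mean at most $q+qH$. Finally, $m_0(q+qH)\le C$. ∎

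### F.5 Proof of Lemma 5

Let $\mathcal L$ consist of $\mathbb R^n$ and all intersections of the hyperplanes $e^\perp$, $e\in\mathcal D$. Let $\Pi_L$ be the orthogonal projection onto $L$. Let $\chi\in(0,1]$ be the least nonzero value of $\|\Pi_Le\|$ over $L\in\mathcal L$ and $e\in\mathcal D$. Put $\epsilon_k=\frac12(\chi/3)^{n-k}$ for $0\le k\le n$, and define
$$V(y)=\frac12\max_{L\in\mathcal L}\frac{\|\Pi_Ly\|}{\sqrt{1-\epsilon_{{\rm codim}\,L}^2}} .$$
This is a norm with the stated bounds. For $y\ne0$, its subgradients are convex combinations of positive multiples of $\Pi_Ly$, over the maximizing subspaces $L$.

Let $\|y\|=1$ and $e\cdot y\ge-\epsilon_0$. Let $L$ be a maximizer, of codimension $k$, and put $z=\Pi_Ly$. It suffices to show that $e\cdot z\ge0$.

Comparison with $\mathbb R^n$ gives $v^2:=\|z\|^2/(1-\epsilon_k^2)\ge1$. Hence $\|y-z\|\le\epsilon_k$.

Suppose that $e\cdot z<0$. Then $|e\cdot z|\le\epsilon_0+\epsilon_k\le2\epsilon_k$, and $L'=L\cap e^\perp$ has codimension $k+1$. Moreover,
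$$\|\Pi_{L'}y\|^2=\|z\|^2-\frac{(e\cdot z)^2}{\|\Pi_Le\|^2}\ge v^2\Big(1-\frac{5\epsilon_k^2}{\chi^2}\Big)>v^2(1-\epsilon_{k+1}^2).$$
This contradicts the maximality of $L$. ∎
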